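# LARGE DEVIATIONS OF U-STATISTICS IN THE NON I.I.D. CASE: A COUNTEREXAMPLE AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** The main theorem of Dasgupta (1984) says that a $U$-statistic and its linear projection have asymptotically equal tail probabilities at a fixed level $a$. This is false, even for a bounded kernel and i.i.d. observations, so no proof of it can be given. We give a short proof of a replacement. For independent observations with a non-degenerate projection and an averaged exponential moment condition, we find the logarithm of the ratio of the two probabilities, with an error bound, for large $n$ and small $a$. The ratio tends to one when $a=o(n^{-1/3})$, and in general this range cannot be enlarged.

## 1. INTRODUCTION

Relative errors in the normal approximation of $U$-statistics have been studied by Malevich and Abdalimov (1979), Vandemaele (1982), Aleškevičienė (1990), Keener, Robinson and Weber (1998) and Borovskikh and Weber (2003), among others. Cai, Zhang and Zhang (2026, Theorem 2.3) cover levels $a\le cn^{-1/3}$ for any degree, even under local dependence, assuming a uniform exponential moment bound. At a fixed level, the i.i.d. case was treated by Eichelsbacher and Löwe (1995) and Nikitin and Ponikarov (1999). This note concerns the fixed-level statement of Dasgupta (1984) for observations that need not be identically distributed.

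Let $X_1,X_2,\dots$ be independent and let $\phi$ be a symmetric kernel of degree $r\ge2$. The letters $I,J$ denote $r$-subsets of $\{1,\dots,n\}$, and "av" denotes an arithmetic mean. Write $\phi_I=\phi(X_i:i\in I)$, assume $E\phi_I=0$ for all $I$, and put

$$U_n=\operatorname{av}_I\phi_I,\qquad g_i=\operatorname{av}_{I\ni i}E(\phi_I\mid X_i),\qquad S=\sum_{i=1}^n g_i,\qquad T=\frac nrU_n-S,$$

$$\sigma_n^2=n^{-1}ES^2,\qquad \delta_m=\sup_n\operatorname{av}_IE\phi_I^{2m}.$$

The probabilities to be compared are

$$P_n(a)=P(U_n>r\sigma_na),\qquad P_n^*(a)=P(S>n\sigma_na).$$

Dasgupta's Theorem 1 assumes that $\inf\sigma_n>0$, that $\delta_m\le k^{-m}m!$ for all large $m$ (with $k$ arbitrarily large), and that $n^{-1}\log P_n^*(a)$ has a finite limit. It concludes that

$$P_n(a)=P_n^*(a)(1+o(1)).\tag{1.1}$$

**This conclusion is false.** Take independent symmetric signs $X_i$ and $\phi(x,y,z)=1-(1+x)(1+y)(1+z)$. All the assumptions hold with $a=1/2$ and $\sigma_n=1$. But $U_n\le1$, so $P_n(1/2)=0$, whereas $P_n^*(1/2)\ge2^{-n}$. Theorem 1 below gives the details.

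For the replacement we assume only that, for some constants $\sigma,A>0$,

$$\inf_n\sigma_n\ge\sigma,\qquad \delta_m\le A^{2m}(2m)!\quad(m\ge1).\tag{1.2}$$

This follows from Dasgupta's assumptions, and it includes the condition $\delta_m=O((2m)!)$ about which he asks. Under (1.2), Theorem 2 shows that for $0<a=a_n\to0$,

$$\log\frac{P_n(a)}{P_n^*(a)}=\kappa_nna^3+o(1+na^3),\qquad \kappa_n=\frac{E(S^2T)}{2n\sigma_n^3}=O(1).\tag{1.3}$$

It also gives a bound for small fixed $a$.

No priority is claimed for the falsity of (1.1). In the i.i.d. case it can be read off from the known large deviation principle. We also recall, without having been able to check the texts, that Nikitin and Ponikarov (1999) and Baringhaus and Rank (2002) point out the error. The range $o(n^{-1/3})$ is likewise familiar from the work cited above.

Our proof combines the conjugate measure of Cramér (1938) with the averaging over disjoint blocks of Hoeffding (1963). The simplifying step is to cut the sample into blocks of size about $t^{-2}$, where $t$ is the conjugating parameter. A variance bound then replaces all counting of high moments.

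*AMS subject classification:* 60F10.

*Key words and phrases:* $U$-statistic, large deviation, conjugate measure, counterexample.

## 2. BOUNDS FOR THE REMAINDER UNDER A CONJUGATE MEASURE

Assume (1.2), fix $n\ge2r$, and divide $\phi$ by $\sigma_n$, so that $\sigma_n=1$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $r$ and $A/\sigma$.

We quote two general inequalities for independent $X_1,\dots,X_n$.

The first is the generalised Hölder inequality of Finner (1992). If $B$ runs over the $q$-subsets of $\{1,\dots,n\}$ and $Z_B$ is a function of $(X_i)_{i\in B}$, then

$$\log E\exp\Big(\frac nq\operatorname{av}_BZ_B\Big)\le\frac nq\operatorname{av}_B\log Ee^{Z_B}.\tag{2.1}$$

(Integrate one variable at a time, applying Hölder's inequality to the $\binom{n-1}{q-1}$ factors containing it.)

The second is the Berry–Esseen bound of Chen and Shao (2007, Theorem 2.1). Let $W=\sum W_i$, where $W_i$ is a centred function of $X_i$ and $EW^2=1$. Let $\Delta$ be a square integrable function of the sample, and put $\Delta_i=E(\Delta\mid X_j,\,j\ne i)$. Then

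$$\sup_u|P(W+\Delta\le u)-\Phi(u)|\le6.1\sum E|W_i|^3+E|W\Delta|+\sum E|W_i(\Delta-\Delta_i)|,$$

where $\Phi$ is the standard normal distribution function. If $\Delta$ is a sum of square integrable functions of at most $r$ observations each, its orthogonal Hoeffding decomposition gives $\sum E(\Delta-\Delta_i)^2\le rE\Delta^2$. In that case, by Cauchy–Schwarz,

$$\sup_u|P(W+\Delta\le u)-\Phi(u)|\le6.1\sum E|W_i|^3+(1+\sqrt r)\|\Delta\|_2.\tag{2.2}$$

Now put $\rho_I=\phi_I-\sum_{i\in I}E(\phi_I\mid X_i)$. Then

$$T=\frac nr\operatorname{av}_I\rho_I,\qquad E(\rho_I\mid X_i)=0\quad\text{for all }i.\tag{2.3}$$

Write $g_I=\sum_{i\in I}g_i$ and $H_I=1+|\rho_I|+\sum_{i\in I}|g_i|$. With $b=2A/\sigma$, condition (1.2) gives

$$\operatorname{av}_IEe^{|\phi_I|/b}\le2\operatorname{av}_IE\cosh(\phi_I/b)\le 8/3.$$

The quantity $H_I-1$ is at most the sum of the $2r+1$ terms $|\phi_I|$, $|E(\phi_I\mid X_i)|$ and $|g_i|$, $i\in I$. Jensen's inequality therefore gives $\operatorname{av}_IE\exp\{(H_I-1)/((2r+1)b)\}\le8/3$. Hence there is a constant $t_0\in(0,1]$ such that

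$$K_I=E\big(H_I^4e^{33t_0H_I}\big)\quad\text{satisfies}\quad\operatorname{av}_IK_I\le C.\tag{2.4}$$

For $0\le t\le t_0$ let $\Lambda(t)=\log Ee^{tS}$, and define $dQ_t=e^{tS-\Lambda(t)}dP$, with expectation $E_t$. The observations remain independent under $Q_t$. Since $Ee^{tg_I}\ge1$, the density of $(X_i)_{i\in I}$ relative to its original law is at most $e^{tH_I}$. Put $\mu(t)=E_tT$ and $\gamma_n=ES^3/(6n)$.

**Lemma 2.1:** *We have $|\gamma_n|+|\kappa_n|\le C$, and for $0<t\le t_0$,*

$$\Lambda(t)=n\{t^2/2+\gamma_nt^3+O(t^4)\},\qquad\mu(t)=n\{\kappa_nt^2+O(t^3)\},\tag{2.5}$$

$$E_tS=n\{t+O(t^2)\},\qquad\operatorname{Var}_tS=n\{1+O(t)\},\qquad\sum_iE_t|g_i-E_tg_i|^3\le Cn,\tag{2.6}$$

$$\operatorname{Var}_tT\le C(1+nt^2),\tag{2.7}$$

$$\log E_te^{4t(T-\mu(t))}\le Ct^{3/2}(1+nt^2).\tag{2.8}$$

*Proof:* The derivative $\Lambda^{(k)}(t)$ is the sum of the $k$-th cumulants of the $g_i$ under $Q_t$. The $k$-th derivative of $E_t\rho_I$ is the joint cumulant of $\rho_I$ and $k$ copies of $g_I$. By Hölder's inequality, a moment or joint cumulant of order at most four of variables dominated by $H_I$ is $O(E_tH_I^4)=O(K_I)$.

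Averaging over $I$ gives $\Lambda^{(k)}=O(n)$ for $k\le4$, $\mu^{(k)}=O(n)$ for $k\le3$, and the last bound in (2.6). At $t=0$ we have $\Lambda=\Lambda'=0$, $\Lambda''=n$ and $\Lambda'''=6n\gamma_n$. By (2.3) we also have $\mu=\mu'=0$ and $\mu''=2n\kappa_n$. This bounds $\gamma_n$ and $\kappa_n$, and Taylor's formula gives (2.5) and (2.6).

For (2.7), put $\xi_I=\rho_I-E_t\rho_I$. For a set $B$ of $q\ge r$ indices put

$$T_B=\frac qr\operatorname{av}_{I\subset B}\xi_I=\binom{q-1}{r-1}^{-1}\sum_{I\subset B}\xi_I.$$

If $I,J$ are disjoint, then $E_t\xi_I\xi_J=0$. In all cases $E_t\xi_I\xi_J\le(K_I+K_J)/2$. If $I\cap J=\{i\}$, then $E_t\xi_I\xi_J$ is the $Q_t$-covariance of $E_t(\rho_I\mid X_i)$ and $E_t(\rho_J\mid X_i)$. By (2.3),

$$|E_t(\rho_I\mid X_i)|=\frac{\big|E\{\rho_I(e^{t(g_I-g_i)}-1)\mid X_i\}\big|}{Ee^{t(g_I-g_i)}}\le tE(H_I^2e^{tH_I}\mid X_i).$$

The square of this has $Q_t$-mean at most $t^2EH_I^4e^{3tH_I}\le t^2K_I$. So in this case $E_t\xi_I\xi_J\le t^2(K_I+K_J)/2$.

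Given $I\subset B$, at most $r\binom{q-1}{r-1}$ sets $J\subset B$ meet it in one point, and at most $\binom r2\binom{q-2}{r-2}$ meet it in two or more. Therefore

$$E_tT_B^2\le C(1+qt^2)\operatorname{av}_{I\subset B}K_I.\tag{2.9}$$

Taking $q=n$ gives (2.7).

For (2.8), take $l=\lfloor\min(n/(2r),t^{-2})\rfloor\ge1$ and $q=rl$. Then $T_B$ is the average of $\xi_{I_1}+\dots+\xi_{I_l}$ over the ordered partitions of $B$ into $r$-sets. Since $\xi_I$ is centred and $u^2e^{16t|u|}$ is even and convex,

$$E_te^{\pm16t\xi_I}\le1+128t^2E_t\xi_I^2e^{16t|\xi_I|}\le1+512t^2E_t\rho_I^2e^{32t|\rho_I|}\le1+Ct^2K_I.$$

Jensen's inequality and independence now give

$$\operatorname{av}_BE_te^{\pm16tT_B}\le\operatorname{av}_{I_1,\dots,I_l}\prod_{j=1}^l(1+Ct^2K_{I_j})\le(1+Ct^2)^l\le C.\tag{2.10}$$

The middle average is over all sequences of $l$ disjoint $r$-sets. To bound it, draw the sets one at a time. As $q\le n/2$, each is uniform over at least $2^{-r}\binom nr$ possibilities, so the conditional mean of $K_{I_j}$ is at most $2^r\operatorname{av}_IK_I\le C$.

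Let $Z_B=4tT_B$. By (2.9) and (2.10), $\operatorname{av}_BE_tZ_B^2\le Ct^2$ and $\operatorname{av}_BE_te^{4|Z_B|}\le C$. Using $E_tZ_B=0$, the inequality $e^u-1-u\le|u|^{3/2}e^{|u|}$, and Hölder's inequality, we get

$$\operatorname{av}_B\log E_te^{Z_B}\le\big(\operatorname{av}_BE_tZ_B^2\big)^{3/4}\big(\operatorname{av}_BE_te^{4|Z_B|}\big)^{1/4}\le Ct^{3/2}.$$

Finally, $T-\mu(t)=(n/q)\operatorname{av}_BT_B$ and $n/q\le C(1+nt^2)$. So (2.1), applied under $Q_t$, gives (2.8). ∎

## 3. RESULTS ON DEVIATION PROBABILITIES

We first show that (1.1) can fail in every degree $r\ge2$ and at every level in $(0,1)$.

**Theorem 1:** *Let the $X_i$ be independent with $P(X_i=1)=P(X_i=-1)=1/2$. Let $r\ge2$ and*

$$\phi(x_1,\dots,x_r)=1-\prod_{j=1}^r(1+x_j).$$

*For every $0<a<1$, Dasgupta's assumptions hold, but $P_n(a)/P_n^*(a)\to0$ exponentially fast. For $a\ge1/r$ one has $P_n(a)=0$.*

*Proof:* Here $E\phi_I=0$, $g_i=-X_i$ and $\sigma_n=1$. Also $\delta_m\le4^{rm}\le k^{-m}m!$ for all large $m$, whatever $k$ is. By Stirling's formula, for $0<u<1$,

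$$n^{-1}\log P(S>nu)\to-h(u),\qquad h(u)=\tfrac12\{(1+u)\log(1+u)+(1-u)\log(1-u)\}.$$

The function $h$ is finite, continuous and strictly increasing on $(0,1)$. So the assumptions hold.

Since $U_n\le1$, we have $P_n(a)=0$ for $a\ge1/r$. Now let $a<1/r$, and let $\nu=(n-S)/2$ be the number of observations equal to $1$. Uniformly over all samples,

$$U_n=1-2^r\binom\nu r\Big/\binom nr=1-(1-S/n)^r+O(n^{-1}).$$

Hence $n^{-1}\log P_n(a)\to-h(u)$, where $u\in(0,1)$ solves $(1-u)^r=1-ra$. As $(1-a)^r>1-ra$, we have $u>a$, and so $h(u)>h(a)$. ∎

The correct comparison is as follows.

**Theorem 2:** *Assume (1.2). There are positive constants $a_0,n_0,C$, depending only on $r$ and $A/\sigma$, such that for $n\ge n_0$, $0<a\le a_0$ and $x=a\sqrt n$, both probabilities are positive and*

$$\left|\log\frac{P_n(a)}{P_n^*(a)}-\kappa_nna^3\right|\le C\varepsilon,\qquad\varepsilon=\frac{(1+x)^3}{\sqrt n}\Big(a+\frac1{1+x}\Big)^{1/4}.\tag{3.1}$$

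*Proof:* Normalise so that $\sigma_n=1$, and take $a_0\le1$ small and $n_0$ large. Write

$$z=1+x,\qquad\eta=z/\sqrt n=a+n^{-1/2},\qquad\theta=a+1/z,$$

so that $\varepsilon=z^2\eta\,\theta^{1/4}$. Since $a\le\min(1,\eta,\theta)$ and $1/z\le\min(1,\theta)$,

$$\eta\le2\theta,\qquad\max\{a,\ z\eta,\ z^{3/2}\eta,\ z^2a^{3/2},\ na^4\}\le\varepsilon.\tag{3.2}$$

By Lemma 2.1, the continuous function $E_t(S+T)$ equals $n\{t+O(t^2)\}$. We may therefore choose $t\in(0,2a]$ with $E_t(S+T)=na$, and then $t=a+O(a^2)$. Put

$$v^2=\operatorname{Var}_tS,\qquad y=tv=x(1+O(a)),\qquad Y=\frac{S+T-na}v,\qquad D=t(T-\mu(t)).$$

Changing the measure gives

$$P_n(a)=e^{\Lambda(t)-nat+t\mu(t)}R,\qquad R=E_t(Fe^D),\qquad F=e^{-yY}\mathbf 1_{\{Y>0\}}.\tag{3.3}$$

By (2.5) and $t=a+O(a^2)$, the exponent in (3.3) is

$$-x^2/2+(\gamma_n+\kappa_n)na^3+O(na^4).\tag{3.4}$$

It remains to estimate $R$; all norms below refer to $Q_t$. Apply (2.2) under $Q_t$ with $W=(S-E_tS)/v$ and $\Delta=(T-\mu(t))/v$. Together with (2.6)–(2.8) and (3.2), this gives

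$$\sup_u|Q_t(Y\le u)-\Phi(u)|\le C_1\eta,\qquad\|D\|_2\le Cz\eta,\qquad\|e^D\|_4\le e^{C\varepsilon}.\tag{3.5}$$

Let

$$M(u)=\int_0^\infty e^{-us}\,d\Phi(s)=e^{u^2/2}(1-\Phi(u)).$$

The usual bounds on Mills' ratio give $c/z\le M(y)\le C/z$. As a function of $Y$, $F$ has total variation $2$, so $|E_tF-M(y)|\le2C_1\eta$. In particular $E_tF^4\le E_tF\le C\theta$. Since $|e^D-1|\le|D|(1+e^D)$, Hölder's inequality gives

$$\Big|\frac R{M(y)}-1\Big|\le Cz\big\{\eta+\|F\|_4\,\|D\|_2\,\|1+e^D\|_4\big\}\le C\varepsilon e^{C\varepsilon}.$$

Thus $R\le M(y)e^{C\varepsilon}$ always. Also $R\ge M(y)e^{-C\varepsilon}$ when $\varepsilon$ is at most a small constant $\varepsilon_0$.

Suppose $\varepsilon>\varepsilon_0$. Let $w=1/z+40C_1\eta$, which is at most $2$ by the choice of $a_0$ and $n_0$, and let $G=\{0<Y\le w\}$. The normal density exceeds $1/20$ on $[0,2]$, so (3.5) gives $Q_t(G)\ge1/(20z)$. By Jensen's inequality conditionally on $G$, and by (3.2),

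$$R\ge Q_t(G)\exp\big\{-yw-\|D\|_2\,Q_t(G)^{-1/2}\big\}\ge M(y)e^{-C-C\varepsilon}.$$

The constant in the exponent is absorbed because $\varepsilon>\varepsilon_0$. So in all cases $\log(R/M(y))=O(\varepsilon)$.

Since $M(u)$ decreases and $uM(u)$ increases on $(0,\infty)$, we have $|\log(M(y)/M(x))|\le|\log(y/x)|\le Ca$. Combining this with (3.2)–(3.4),

$$\log\frac{P_n(a)}{1-\Phi(x)}=(\gamma_n+\kappa_n)na^3+O(\varepsilon).\tag{3.6}$$

The conclusions of Lemma 2.1 remain true when $T$ and $\kappa_n$ are replaced by zero. The same argument therefore gives

$$\log\frac{P_n^*(a)}{1-\Phi(x)}=\gamma_nna^3+O(\varepsilon).$$

Subtracting proves (3.1). ∎

**Corollary:** *Assume (1.2).*

(i) *If $0<a=a_n\to0$, then (1.3) holds. In particular, (1.1) holds when $a_n=o(n^{-1/3})$.*

(ii) *For fixed $0<a\le a_0$,*

$$\limsup_{n\to\infty}\Big|n^{-1}\log\frac{P_n(a)}{P_n^*(a)}-\kappa_na^3\Big|\le Ca^{13/4}.$$

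(iii) *Suppose also that $\liminf|\kappa_n|>0$. Then (1.1) fails at every sufficiently small fixed $a>0$. Along a sequence $0<a_n\to0$, it holds if and only if $na_n^3\to0$.*

*Proof:* If $x\le n^{1/8}$, then $\varepsilon=O(n^{-1/8})$. Otherwise $\varepsilon\le Cna^3(a+n^{-1/8})^{1/4}$. This gives (i). For fixed $a$ we have $\varepsilon/n\to a^{13/4}$, which gives (ii). Part (iii) follows from (i) and (ii). ∎

*Comment 1:* For i.i.d. observations, (2.3) gives

$$\kappa_n=\frac{r-1}{2\sigma_n^3}\,E\{\phi(X_1,\dots,X_r)\,g_1g_2\},$$

which does not depend on $n$. So under (1.2), the equivalence (1.1) fails at small fixed levels for every kernel for which this expectation is non-zero. In Theorem 1, $\kappa_n=-(r-1)/2$, so the range $o(n^{-1/3})$ cannot be enlarged even for bounded kernels. That example also shows that (3.1) needs some restriction $a\le a_0$.

*Comment 2:* The error in Dasgupta (1984) lies in his Lemma 2.1. His equation (2.23) asserts that a product of degenerate terms has mean zero whenever some pair of indices occurs only once. In our example with $r=3$, the degenerate terms of order two are $-X_iX_j$, and

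$$E\{(X_1X_2)(X_2X_3)(X_3X_4)(X_4X_1)\}=1.$$

The lemma itself also fails. His $V_n^{(2)}$ is here $-\operatorname{av}_{i<j}X_iX_j$, which has modulus one with probability at least $2^{-n}$. His bound (2.20) with $m=n$ would then give

$$2^{-n}\le n^{-2n}L^nn!\,49^n\le(49L/n)^n$$

for a constant $L$, which is impossible for large $n$.

## REFERENCES

ALEŠKEVIČIENĖ, A. (1990): Probabilities of large deviations for $U$-statistics and von Mises functionals. *Theory Probab. Appl.*, 35, 1–14.

BARINGHAUS, L. and RANK, R. (2002): On large deviations of $U$-statistics. *Sankhyā*, Ser. A, 64. (Cited from memory.)

BOROVSKIKH, YU. V. and WEBER, N. C. (2003): Large deviations of $U$-statistics, I and II. *Lithuanian Math. J.*, 43.

CAI, Z.-J., ZHANG, J.-D. and ZHANG, Z.-S. (2026): A sharper Cramér-type moderate deviation bound under local dependence. arXiv:2612.39049.

CHEN, L. H. Y. and SHAO, Q.-M. (2007): Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 13, 581–599.

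CRAMÉR, H. (1938): Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Sci. Indust.*, 736, 5–23.

DASGUPTA, R. (1984): On large deviation probabilities of $U$-statistics in non i.i.d. case. *Sankhyā*, Ser. A, 46, 110–116.

EICHELSBACHER, P. and LÖWE, M. (1995): A large deviation principle for $m$-variate von Mises-statistics and $U$-statistics. *J. Theoret. Probab.*, 8, 807–824.

FINNER, H. (1992): A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20, 1893–1901.

HOEFFDING, W. (1963): Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 13–30.

KEENER, R. W., ROBINSON, J. and WEBER, N. C. (1998): Tail probability approximations for $U$-statistics. *Statist. Probab. Lett.*, 37, 59–65.

MALEVICH, T. L. and ABDALIMOV, B. (1979): Large deviation probabilities for $U$-statistics. *Theory Probab. Appl.*, 24, 215–219.

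NIKITIN, YA. YU. and PONIKAROV, E. V. (1999): Rough asymptotics of probabilities of Chernoff type large deviations for von Mises functionals and $U$-statistics. *Proc. St. Petersburg Math. Soc.*, 7, 124–167.

VANDEMAELE, M. (1982): On large deviation probabilities for $U$-statistics. *Teor. Veroyatnost. i Primenen.*, 27, 573–574.
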